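# Precision Required by the Steepest Descent Method with Random Step Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** On quadratic functions, steepest descent with independent, arcsine distributed inverse step lengths has the Chebyshev convergence rate in exact arithmetic, yet it has been observed to diverge in floating-point computations. We ask how many digits it needs, and how many are needed by the best distribution on the spectral interval. Round-off is modelled by perturbing the matrix in every step by a relative amount $e^{-B}$ in norm, and $\kappa$ denotes the condition number. The arcsine distribution loses an amount of order $1/B$ from its rate, so it needs $B$ of order $\sqrt\kappa$ merely to converge. An explicit mixture of arcsine distributions keeps a rate of order $\kappa^{-1/2}$ with $B$ of order $\ln^2\kappa$, and no distribution on the spectral interval does so with a lower order of digits. As $\kappa\to\infty$, the Chebyshev rate including its constant is attainable exactly when $B/\ln^2\kappa\to\infty$. The positive results hold for arbitrary errors of the stated size in any dimension. The negative results need only independent errors with zero mean in dimension four. The main tool is an asymptotically sharp relation between the rate of a distribution and its transient amplification of errors.

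**Keywords** Gradient methods · Random step lengths · Round-off errors · Products of random matrices

**Mathematics Subject Classification** 65F10 · 65G50 · 60B20 · 90C25

## 1 Introduction

Let $\mathsf A$ be a symmetric matrix with spectrum in $[\lambda,\Lambda]$, where $\lambda>0$, and put $\kappa=\Lambda/\lambda$. We look for the minimum point $\underline{\mathsf x}$ of $V(\mathsf x)=\frac12\langle\mathsf x|\mathsf{Ax}\rangle-\langle\mathsf b|\mathsf x\rangle$. A steepest descent step of length $1/l_j$ transforms the error $\mathsf e_j=\mathsf x_j-\underline{\mathsf x}$ by

$$\mathsf e_j=(\mathsf I-\mathsf A/l_j)\,\mathsf e_{j-1}. \tag{1.1}$$

Kalousek [8], following an indication of Pronzato and Zhigljavsky [11], drew the values $l_j$ independently from a distribution on $[\lambda,\Lambda]$. He proved that the arcsine distribution is the unique optimal one, and that its almost sure logarithmic convergence rate is the Chebyshev rate

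$$\zeta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\approx\frac2{\sqrt\kappa}.$$

His experiments with 63 binary digits gave a less favorable picture. The process converged at $\kappa=1024$, but at $\kappa=1.16\times10^4$ every run diverged unless the matrix had been diagonalized beforehand. He attributed this to truncation errors passing from large coordinates to small ones, and he tested modified distributions without analyzing them.

Altschuler and Parrilo [2] extended the optimality of the arcsine distribution to separable strongly convex functions. They also studied multiplicative gradient errors of size $\varepsilon$. In their analysis an error acts as a relative change of the curvature, and the convergence factor deteriorates by $1+O(\sqrt\varepsilon)$. Errors that couple different eigenspaces turn out to be far more harmful.

For deterministic step lengths the remedy is classical. With the ordering of the Chebyshev parameters due to Lebedev and Finogenov [10], errors are amplified at most by a power of $\kappa$; see Agarwal, Goel and Zhang [1]. Thus $O(\ln\kappa)$ digits suffice. For independent step lengths the ordering is beyond our control, and only the distribution can be chosen. Three problems arise:

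1. Find the precision that the arcsine distribution needs.
2. Find how much of the rate must be given up to keep the amplification of errors below a prescribed bound.
3. Find the precision that the best distribution needs to keep the accelerated rate.

Section 2 defines the error model, in which $B$ plays the role of the number of digits. In Sect. 3 the answer to the first problem is shown to be of order $\sqrt\kappa$. Section 4 treats the second problem: for $\ln\kappa\ll H\le\ln^4\kappa$, an amplification bound $e^H$ costs a factor of about $\exp(-\ln^2\kappa/(8H))$ in the rate, and the constant $1/8$ is sharp. In Sect. 5 the answer to the third problem is shown to be of order $\ln^2\kappa$. The longer proofs are placed in appendices.

Some ingredients are known from other contexts. The growth of products of weakly coupled diagonal $2\times2$ random matrices was studied by Derrida and Hilhorst [5]. When both diagonal entries grow at the same rate, the coupling adds a term of order $1/B$ [3, 4], and the second statement of Theorem 1 is an analogue of that law. The square-root growth of the logarithmic maximum of a polynomial with independent uniform roots on the circle appears in [12]. The control of large excursions by fractional moments goes back to Cramér and Kesten [9].

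## 2 Convergence of the Algorithm with Perturbed Steps

We normalize $\Lambda=1$, so that $\lambda=1/\kappa$. We assume $\kappa\ge2$ and write $K=\ln\kappa$. Then $2\sqrt\lambda\le\zeta\le3\sqrt\lambda$. The letter $C$ denotes absolute constants.

**Algorithm 1** Let $\phi$ be a probability measure on $[\lambda,1]$, let $B>0$, and put $\varepsilon=e^{-B}$. Starting from $\mathsf e_0$, repeat for $j=1,2,\dots$:

1. draw $l_j$ from $\phi$, independently of the previous values,
2. put $\mathsf e_j=\big(\mathsf I-(\mathsf A+\Delta_j)/l_j\big)\mathsf e_{j-1}$, where $\|\Delta_j\|\le\varepsilon$.

The matrices $\Delta_j$ may depend on the step lengths in any way. This is the usual normwise model [7] for a floating-point evaluation of the recurrence (1.1), with $\varepsilon$ equal to the unit round-off times a factor depending on the dimension. It applies when $\mathsf b=\mathsf 0$, and also to recursively updated residuals. Errors proportional to $\|\underline{\mathsf x}\|$ are added in Corollary 2. The model also includes exact steepest descent on any function whose Hessian matrix stays within $\varepsilon$ of $\mathsf A$.

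**Definition 1** The *guaranteed rate* $\Theta(\phi,B)$ is the supremum of the numbers $\theta$ such that

$$\limsup_{n\to\infty}\frac1n\ln\|\mathsf e_n\|\le-\theta\quad\text{almost surely}$$

for every dimension, every symmetric $\mathsf A$ with spectrum in $[\lambda,1]$, every $\mathsf e_0$, and all admissible $\Delta_j$. We put $\Theta^*(B)=\sup_\phi\Theta(\phi,B)$.

Both quantities are nondecreasing in $B$. Let $L$ have the distribution $\phi$, and put

$$U(x)=-E\ln|1-x/L|\in(-\infty,\infty],\qquad \Theta_0(\phi)=\inf_{x\in[\lambda,1]}U(x).$$

By the law of large numbers, $\Theta_0(\phi)$ is the guaranteed rate in exact arithmetic. Hence $\Theta(\phi,B)\le\Theta_0(\phi)$.

Let $\rho_c$ be the arcsine distribution on $[c,1]$, with density $1/\big(\pi\sqrt{(l-c)(1-l)}\big)$, and let $\rho=\rho_\lambda$. We use the elementary formula

$$\int\frac{d\rho_c(l)}{l-t}=\frac1{\sqrt{(c-t)(1-t)}}\qquad(t<c). \tag{2.1}$$

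We also use two identities from [8, Lemmas 1, 2 and (3.12), (3.15)]. With the probability measure $d\nu(x)=\sqrt\lambda\,d\rho(x)/x$,

$$\int\ln|1-x/l|\,d\rho(l)=-\zeta,\qquad\int\ln|1-x/l|\,d\nu(x)=-\zeta, \tag{2.2}$$

for every $x\in[\lambda,1]$ and every $l\in[\lambda,1]$, respectively. The second identity gives $\int U\,d\nu=\zeta$ for every $\phi$, and so $\Theta_0(\phi)\le\zeta$.

The following two lemmas bound $\Theta(\phi,B)$ from below and from above.

**Lemma 1** *Let $h$ be a positive continuous function on $[\lambda,1]$, and let $D\ge1$ satisfy $1/(l\,h(l))\le D$ for all $l$. Let $T\in\mathbb N$ and $H\ge0$ satisfy $2TD\varepsilon e^H\le1$. Suppose that, with probability at least $1/2$,*

$$\prod_{k=i+1}^j\frac{|1-x/l_k|}{h(l_k)}\le e^H\quad\text{for all }0\le i<j\le T\text{ and all }x\in[\lambda,1]. \tag{2.3}$$

*Then $\Theta(\phi,B)\ge-E\ln h(L)-2(H+\ln 4D)/T$.*

*Proof* Let $\sigma$ be the first $j\le T$ at which (2.3) fails, and let $\sigma=T$ if there is no such $j$. Then $E\sigma\ge T/2$. Put $\mathsf u_j=\mathsf e_j/\prod_{k\le j}h(l_k)$. In the recurrence for $\mathsf u_j$, the unperturbed matrix has norm at most $D$ and the perturbation has norm at most $D\varepsilon$. For $j<\sigma$, variation of constants gives

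$$\|\mathsf u_j\|\le e^H\|\mathsf u_0\|+e^HD\varepsilon\sum_{i<j}\|\mathsf u_i\|.$$

By induction $\|\mathsf u_j\|\le2e^H\|\mathsf u_0\|$ for $j<\sigma$. Therefore $\|\mathsf u_j\|\le4De^H\|\mathsf u_0\|$ for $j\le\sigma$.

We restart this argument at time $\sigma$ and continue in the same way. The cycle lengths are independent copies of $\sigma$, so the number of cycles per step tends almost surely to $1/E\sigma\le2/T$. The law of large numbers for $\ln h(l_k)$ completes the proof. □

Given $y,x\in[\lambda,1]$, the *test process* is Algorithm 1 on $\mathbb R^4=\mathbb C^2$ with

$$\mathsf A=\begin{pmatrix}y&0\\0&x\end{pmatrix},\qquad\Delta_j=\varepsilon\begin{pmatrix}0&\omega_j\\\bar\omega_j&0\end{pmatrix}.$$

Here the $\omega_j$ are uniform on the unit circle, and independent of each other and of the step lengths. These errors are symmetric matrices with zero mean.

**Lemma 2** *For almost every $\mathsf e_0$, the test process satisfies $\frac1n\ln\|\mathsf e_n\|\to\gamma$ almost surely, where $\gamma$ is a constant. Define $\alpha_0=\beta_0=0$ and*

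$$\begin{aligned}\alpha_j&=\max\big(\alpha_{j-1}+\ln|l_j-y|,\ \beta_{j-1}-B\big)-\ln l_j,\\ \beta_j&=\max\big(\beta_{j-1}+\ln|l_j-x|,\ \alpha_{j-1}-B\big)-\ln l_j.\end{aligned} \tag{2.4}$$

*Then $-\Theta(\phi,B)\ge\gamma\ge\limsup\frac1nE\max(\alpha_n,\beta_n)$.*

*Proof* Let $\Pi_n$ be the product of the first $n$ iteration matrices, which are independent, identically distributed and bounded. By the Furstenberg–Kesten theorem [6], $\frac1n\ln\|\Pi_n\|$ converges almost surely to $\gamma=\lim\frac1nE\ln\|\Pi_n\|$. The part of the unit ball where $\|\Pi_n\mathsf e_0\|<n^{-2}\|\Pi_n\|$ has measure $O(n^{-2})$. The Borel–Cantelli lemma and Fubini's theorem now give the first statement, and with it $\Theta(\phi,B)\le-\gamma$.

Fix the step lengths and write $\Pi_n(1,1)=(z_n,z_n')$. Then $l_nz_n=(l_n-y)z_{n-1}-\varepsilon\omega_nz'_{n-1}$, and similarly for $z_n'$. By Jensen's formula, the mean of $\ln|u+\omega v|$ over the unit circle is $\max(\ln|u|,\ln|v|)$. By induction, the means of $\ln|z_n|$ and $\ln|z_n'|$ over the $\omega_j$ are at least $\alpha_n$ and $\beta_n$. Hence $E\ln\|\Pi_n\|\ge E\max(\alpha_n,\beta_n)-\ln\sqrt2$. □

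We say that the test process *diverges* if $\gamma>0$.

## 3 Precision Required by the Arcsine Distribution

**Theorem 1** *Let $\phi=\rho$.*

1. *There are absolute constants $C,B_0$ such that $\Theta(\rho,B)\ge\zeta-C/B$ for all $\kappa\ge2$ and $B\ge B_0$.*
2. *As $B\to\infty$, uniformly in $\kappa\ge2$, the test process with $y=\lambda$, $x=1$ satisfies*
$$\gamma\ge-\zeta+\frac{\pi^2/4-o(1)}{B}.$$

*Proof* See Appendix 1. □

The process therefore converges in every dimension once $B\ge\max(B_0,C\sqrt\kappa)$. On the other hand, if $B=t\sqrt\kappa$ with a fixed $t\in(0,\pi^2/8)$, the test process diverges for all large $\kappa$.

For 63 binary digits, the equation $B=\pi^2\sqrt\kappa/8$ gives $\kappa\approx1250$. This lies between the convergent and the divergent experiments of [8]. The comparison is only indicative, since the theorem is asymptotic and concerns a model of the errors.

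## 4 Step Length Distributions with Bounded Amplification

An error made in step $i$ on the eigenspace of $x$ is multiplied in modulus, up to step $j$, by $e^{S_{i,j}(x)}$, where

$$S_{i,j}(x)=\sum_{k=i+1}^j\ln|1-x/l_k|.$$

The Chebyshev method needs about $N=\lceil\sqrt\kappa\rceil$ steps to reduce the error by a constant factor. We require bounded amplification over this period.

**Definition 2** The distribution $\phi$ is *$H$-stable* if, for every $x\in[\lambda,1]$,

$$\Pr\Big(\max_{0\le i<j\le N}S_{i,j}(x)\ge H\Big)\le\frac12.$$

The following heuristic explains the next theorem. The walk $S_{0,j}(x)$ moves appreciably once in about $x^{-1/2}$ steps, so in $N$ steps it makes about $\sqrt{x/\lambda}$ attempts to climb. If $E|1-x/L|^p=1$ with $p>0$, an attempt reaches the height $H$ with probability about $e^{-pH}$. Stability thus requires $p\gtrsim\ln(x/\lambda)/(2H)$. To obtain such an exponent, the probability of the steps longer than $1/x$ must be reduced, at a logarithmic cost of $p/2$ per unit of $\ln x$. The total cost is $K^2/(8H)$.

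This suggests choosing the lower end of the arcsine distribution at random. For $0<\delta\le1/8$ and $c\in[\lambda,1]$, put

$$P(c)=\frac{\ln(c/\lambda)+8\delta K}{2H},\qquad F(c)=\exp\Big(-\frac12\int_c^1P(t)\,\frac{dt}t\Big). \tag{4.1}$$

Thus $F(1)=1$ and $F(\lambda)=\exp\big(-(\frac18+2\delta)K^2/H\big)$.

**Algorithm 2** One value $l$ with the distribution $\phi_{H,\delta}$ is generated as follows:

1. with probability $\delta$, put $l=1$,
2. otherwise draw $c\in[\lambda,1]$ with the distribution function $F$, which has an atom at $\lambda$, and then draw $l$ from $\rho_c$.

The addition of shortest steps and the suppression of long ones were both tried in [8, Sect. 7]. What matters here is how the suppression depends on the scale.

**Theorem 2** *Let $H/K\to\infty$ and $H\le K^4$, so that $\kappa\to\infty$.*

1. *Uniformly over all $H$-stable distributions,*
$$\Theta_0(\phi)\le\zeta\exp\Big(-\big(\tfrac18-o(1)\big)\frac{K^2}H\Big).$$
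2. *Fix $\delta\in(0,1/8]$, and put*
$$\theta=(1-2\delta)\,\zeta\exp\Big(-\big(\tfrac18+2\delta\big)\frac{K^2}H\Big),\qquad T=\lceil\kappa^{1/2+\delta}\rceil.$$
*For $\phi=\phi_{H,\delta}$, with probability $1-o(1)$,*
$$S_{i,j}(x)\le H-\theta(j-i)\quad\text{for all }0\le i<j\le T\text{ and all }x\in[\lambda,1]. \tag{4.2}$$
*Eventually $\phi_{H,\delta}$ is $H$-stable and $\Theta_0(\phi_{H,\delta})\ge\theta$.*

*Proof* The two statements are proved in Appendices 2 and 3. □

## 5 Optimal Rate at a Given Precision

An amplification somewhat smaller than $1/\varepsilon$ is harmless, by Lemma 1. We now show that an amplification somewhat larger than $1/\varepsilon^2$ is fatal. It lets an error pass to another eigenspace, grow there, and return larger than the coordinate from which it came.

**Theorem 3** *For every $\tau>0$ there is $C_\tau$ such that the following statements hold whenever $C_\tau K\le B\le K^3$.*

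1. *For a suitable $\delta$ depending only on $\tau$, the distribution $\phi=\phi_{B-3K,\delta}$ satisfies*
$$\Theta(\phi,B)\ge(1-\tau)\,\zeta\exp\Big(-\big(\tfrac18+\tau\big)\frac{K^2}B\Big).$$
2. *For every distribution $\phi$ on $[\lambda,1]$, either some test process diverges, or*
$$\Theta_0(\phi)\le\zeta\exp\Big(-\big(\tfrac1{16}-\tau\big)\frac{K^2}B\Big).$$
*In both cases $\Theta(\phi,B)$ is at most the right-hand side.*

*Proof* It is enough to consider sequences with $B/K\to\infty$ and $B\le K^3$.

1. Take $H=B-3K$, and take $\theta$ and $T$ from Theorem 2. We apply Lemma 1 with $h=e^{-\theta}$ and $D=2\kappa$. Eventually $T\le\kappa$, and so $2TD\varepsilon e^H\le4/\kappa\le1$. Condition (2.3) is (4.2). Since $T\theta\ge\kappa^{\delta-o(1)}$ and $H\le K^3$, the lemma gives $\Theta(\phi,B)\ge(1-o(1))\theta$. It remains to take $\delta$ small.

2. We may assume $\Theta_0(\phi)>0$. Put $H=2B+17$. If $\phi$ is $H$-stable, the bound follows from Theorem 2. Otherwise, choose $x$ that violates Definition 2. We have

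$$\nu([\lambda,2\lambda])>\int_\lambda^{2\lambda}\frac{\sqrt\lambda\,dt}{\pi t\sqrt{t-\lambda}}=\frac12.$$

Since $U>0$ and $\int U\,d\nu=\zeta$, there is $y\in[\lambda,2\lambda]$ with $U(y)\le2\zeta$. For this $y$, all the terms $\ln|1-y/l_k|$ are nonpositive.

Divide the steps into blocks of length $N+2$. By (2.4), the increase of $\alpha$ over a block is at least the sum of $\ln|1-y/l_k|$ over that block. With probability greater than $1/2$, the $N$ inner steps of the block contain an interval with $S_{i,j}(x)\ge H$. In that case we pass from $\alpha$ to $\beta$ in step $i$, follow $\beta$ until step $j$, and return to $\alpha$ in step $j+1$. Each passage costs at most $B$, and the omitted terms are nonpositive. The lower bound for the increase thus improves by $H-2B=17$.

Eventually $\zeta(N+2)\le4$, and Lemma 2 gives

$$\gamma\ge-2\zeta+\frac{17}{2(N+2)}>0.\qquad□$$

**Corollary 1** *Let $\kappa\to\infty$, and let $B=B(\kappa)>0$ be arbitrary.*

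1. *$\liminf\sqrt\kappa\,\Theta^*(B)>0$ if and only if $\liminf B/\ln^2\kappa>0$.*
2. *$\Theta^*(B)/\zeta\to1$ if and only if $B/\ln^2\kappa\to\infty$.*
3. *If $B=t\ln\kappa$ with a sufficiently large fixed $t$, then eventually*
$$\kappa^{-\frac12-\frac1{7t}}\le\Theta^*(B)\le\kappa^{-\frac12-\frac1{17t}}.$$

*Proof* Apply Theorem 3. In the first two statements, values of $B$ outside $[K^{3/2},K^3]$ are handled by monotonicity and by $\Theta^*\le\zeta$. □

When $\mathsf b\ne\mathsf 0$, the round-off errors do not vanish at the solution. The new distribution also works in this situation, and it delivers about half of the working digits.

**Corollary 2** *Let $B/K\to\infty$ and $B\le K^3$. Fix $\delta\in(0,1/8]$, put $H=B/4-K$, and take $\theta$ from Theorem 2. Let the $l_j$ be independent with the distribution $\phi_{H,\delta}$, let $\mathsf x_0=\mathsf 0$, and let*

$$\mathsf x_j=\mathsf x_{j-1}+\frac{\mathsf b-\mathsf{Ax}_{j-1}}{l_j}+\mathsf d_j,\qquad\|\mathsf d_j\|\le\frac\varepsilon{l_j}\big(\|\mathsf x_{j-1}\|+\|\underline{\mathsf x}\|\big).$$

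*Then, with probability $1-o(1)$, we have $\|\mathsf x_n-\underline{\mathsf x}\|\le5\sqrt\varepsilon\,\|\underline{\mathsf x}\|$ at $n=\lceil B/\theta\rceil$. If $B\ge K^2$, then $n=O(\sqrt\kappa\,B)$.*

*Proof* Eventually $n\le T\le\kappa$. Normalize $\|\underline{\mathsf x}\|=1$. On the event (4.2), for $j\le T$,

$$\|\mathsf e_j\|\le e^{H-\theta j}+\varepsilon\kappa e^H\sum_{i<j}\big(\|\mathsf e_i\|+2\big).$$

If $\|\mathsf e_i\|\le2e^H$ for all $i<j$, the second term is at most $4\varepsilon\kappa^2e^{2H}=4\sqrt\varepsilon$. By induction this bound holds for all $j\le T$. At $j=n$ the first term is less than $\sqrt\varepsilon$. □

## 6 Conclusions

In the normwise error model, the arcsine distribution needs a number of digits of order $\sqrt\kappa$. The best distributions on the spectral interval need the order $\ln^2\kappa$ to keep the accelerated rate, while the order $\ln\kappa$ suffices for suitably ordered deterministic steps. With $O(\ln\kappa)$ digits, independent step lengths of this kind fall short of the accelerated rate by a power of $\kappa$.

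The constant $1/8$ in Theorem 2 is sharp. In Theorem 3 the corresponding constant is only located between $1/16$ and $1/8$. The negative results concern the error model of Sect. 2 and make no claim about a particular deterministic rounding rule.

## Appendix 1: Proof of Theorem 1

Write $l=\frac{1+\lambda}2-\frac{1-\lambda}2\cos\psi$ and $x=\frac{1+\lambda}2-\frac{1-\lambda}2\cos\xi$. Under $\rho$, the angle $\psi$ is uniform on $[0,\pi]$.

**Statement 1.** We apply Lemma 1 with $h(l)=(1-\lambda)/(4l)$ and $D=8$. We have

$$\frac{|1-x/l|}{h(l)}=\big|1-e^{i(\xi-\psi)}\big|\,\big|1-e^{i(\xi+\psi)}\big|. \tag{A.1}$$

The logarithm of the right-hand side has zero mean, so $E\ln h(L)=-\zeta$ by (2.2). For $T\ge2$ and $r=1-1/T$, put

$$f(\xi,\psi)=\ln\big|1-re^{i(\xi-\psi)}\big|+\ln\big|1-re^{i(\xi+\psi)}\big|=-2\sum_{k\ge1}\frac{r^k}k\cos k\xi\cos k\psi.$$

Since $|1-re^{it}|\ge\sqrt r\,|1-e^{it}|$, the logarithm of (A.1) is at most $f+2/T$. Let $Y_j(\xi)=\sum_{k\le j}f(\xi,\psi_k)$. All the products in (2.3) are then bounded by $\exp\big(2+2\max_{j\le T}\|Y_j\|_\infty\big)$.

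Let $s=|\xi-\xi'|$ and $W=f(\xi,\psi)-f(\xi',\psi)$. Then $EW=0$, and the series gives

$$EW^2\le2\sum_{k\ge1}\min(s^2,4/k^2)\le Cs.$$

From $|1-re^{it}|\ge1/T$ we get $|W|\le2\ln(1+Ts)\le8(Ts)^{1/4}$. Consequently

$$E|Y_T(\xi)-Y_T(\xi')|^4\le3T^2(EW^2)^2+T\,EW^4\le CT^2s^{3/2}.$$

On the dyadic partition of $[0,\pi]$ into $2^m$ parts, the largest increment of $Y_T$ therefore has mean at most $(2^m\cdot CT^22^{-3m/2})^{1/4}\le C\sqrt T\,2^{-m/8}$. Summing over $m$ and using $EY_T(0)^2\le CT$, we obtain $E\|Y_T\|_\infty\le C\sqrt T$.

The sequence $\|Y_j\|_\infty$ is a submartingale. By Doob's inequality, (2.3) holds with probability at least $1/2$ for $H=C_1\sqrt T$, where $C_1$ is an absolute constant. Choose $T=\lfloor(B/2C_1)^2\rfloor$. Then $H\le B/2$, and $16Te^{H-B}\le1$ for large $B$. Lemma 1 gives $\Theta(\rho,B)\ge\zeta-C/B$.

**Statement 2.** Put $X_j=\ln(l_j-\lambda)\le0$ and $X_j'=\ln(1-l_j)\le0$. The difference $Z_j=X_j-X_j'=2\ln\tan(\psi_j/2)$ is symmetric and has variance $\pi^2$. Its distribution does not depend on $\kappa$.

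Let $B_1=B+\sqrt B$. Define $\chi(d)=d^2/(4B_1)$ for $|d|\le B_1$, and $\chi(d)=|d|/2-B_1/4$ otherwise. This function is convex and $|\chi'|\le1/2$. Hence

$$Q(\alpha,\beta)=\tfrac12(\alpha+\beta)+\chi(\alpha-\beta)$$

is nondecreasing in both arguments, and $Q\le\max(\alpha,\beta)$. Let $d_j=\alpha_j-\beta_j$. Keeping only the first entries of the maxima in (2.4) and using (2.2), we get

$$EQ(\alpha_j,\beta_j)-EQ(\alpha_{j-1},\beta_{j-1})\ge-\zeta+E\big[\chi(d_{j-1}+Z_j)-\chi(d_{j-1})\big].$$

Given $d_{j-1}$, the mean of the bracket is nonnegative by symmetry and convexity. If $|d_{j-1}|\le B$, it is at least

$$\frac{E\big[Z_j^2;\ |Z_j|\le\sqrt B\big]}{4B_1}=\frac{\pi^2/4-o(1)}B.$$

Finally, (2.4) implies $d_j\le\max(X_j+B,\,-B-X_j')$, and there is a symmetric bound for $-d_j$. Thus $|d_j|\le B$ whenever $X_j,X_j'\ge-2B$. This event has probability $1-o(1)$, uniformly in $\kappa\ge2$. Summation over $j$ and Lemma 2 finish the proof. □

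## Appendix 2: Upper Bound for the Rate of a Stable Distribution

We need the integrals

$$\int_0^\infty\frac{\ln(1+u)}{u^{3/2}}\,du=2\pi,\qquad\int_0^\infty\frac{\ln^2|1-u|}{u^{3/2}}\,du=2\pi^2. \tag{A.2}$$

The first follows by integration by parts. The second is the squared $L^2(\mathbb R)$ norm of the real part of $\ln(1-z^2)/z$. This function belongs to the Hardy space $H^2$ of the upper half-plane, so its real and imaginary parts have equal norms. On the real line, the imaginary part has modulus $\pi/|z|$ for $|z|>1$ and vanishes for $|z|<1$.

Let $\phi$ be $H$-stable, and write $\Theta_0=\Theta_0(\phi)$. We may assume $\Theta_0\ge\zeta e^{-K^2/H}$, since otherwise there is nothing to prove. Fix $\delta\in(0,1/4)$, and put

$$I=[\lambda\kappa^{3\delta},\kappa^{-\delta}],\qquad p(x)=\frac{\ln(x/\lambda)-2\delta K}{2(H+K)}.$$

For large $\kappa$ we have $K^{-4}\le p(x)\le K/(2H)$ on $I$. All the estimates below are uniform in $\phi$.

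**Step 1: stability forces a drift.** Let $x\in I$ and $K^{-4}\le p\le p(x)$. Put $\mu=\ln E|1-x/L|^p$, and suppose that $\mu>0$. The sequence $\exp(pS_{0,j}(x)-\mu j)$ is a martingale with mean one, and the increments of $S_{0,j}(x)$ are at most $K$.

Let $\sigma$ be the first $j$ with $S_{0,j}(x)\ge H$, and let $m=\lceil(pH+1)/\mu\rceil$. Optional stopping at $\min(\sigma,m)$ gives $1\le e^{p(H+K)}\Pr(\sigma\le m)+e^{-1}$. Hence

$$\Pr(\sigma\le m)\ge q:=\tfrac12\kappa^\delta\sqrt{\lambda/x}.$$

If $m\le Nq/2$, the first $N$ steps contain at least $1/q$ disjoint blocks of length $m$. The height $H$ is then reached in one of them with probability at least $1-e^{-1}$, which contradicts stability. Therefore $m>Nq/2\ge\kappa^\delta/(4\sqrt x)$.

Since $pH+1\le K$, it follows that $\mu\le8K\kappa^{-\delta}\sqrt x$. Whatever the sign of $\mu$, we obtain

$$E|1-x/L|^p\le1+16K\kappa^{-\delta}\sqrt x.$$

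Now apply $e^u\ge1+u+\frac12u^2\min(1,e^u)$ with $u=p\ln|1-x/L|$. Using also $\Theta_0\le3\sqrt\lambda$, we get for large $\kappa$

$$U(x)-\Theta_0\ge\frac p2\,E\Big[\ln^2|1-x/L|\,\min\big(1,|1-x/L|^p\big)\Big]-\kappa^{-\delta/2}\sqrt x. \tag{A.3}$$

(If $U(x)=\infty$, this is trivial.)

**Step 2: a monotone function of the scale.** For $w\ge0$, put

$$s(w)=\sqrt{(\lambda+w)(1+w)},\qquad\zeta(w)=2\operatorname{artanh}\sqrt{\frac{\lambda+w}{1+w}},\qquad G(w)=E\ln(1+w/L).$$

By (2.1), $s(w)\,d\rho(x)/(x+w)$ is a probability measure. The second identity (2.2), applied to the shifted interval $[\lambda+w,1+w]$, says that the mean of $\ln\big(|l-x|/(l+w)\big)$ under this measure is $-\zeta(w)$. Integration with respect to $\phi$ gives

$$s(w)\int\frac{U(x)}{x+w}\,d\rho(x)=\zeta(w)-G(w).$$

Define

$$\Psi(w)=\frac\zeta{\sqrt\lambda}-\int\frac{U(x)-\Theta_0}{x+w}\,d\rho(x)=\frac{G(w)+\Theta_0}{s(w)}+\frac{\zeta(0)}{s(0)}-\frac{\zeta(w)}{s(w)}.$$

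The first expression shows that $\Psi$ is nondecreasing and at most $\zeta/\sqrt\lambda$. The second gives $\Psi(0)=\Theta_0/\sqrt\lambda\ge\kappa^{-o(1)}$. Thus $\ln(\zeta/\Theta_0)$ is at least the total increase of $\ln\Psi$.

For small $\lambda+w$ we have $\zeta(w)/s(w)=2+O(\lambda+w)$. On $I$, therefore, $\Psi(w)=G(w)/s(w)+O(\kappa^{-\delta})$, and

$$G(w)=(1+o(1))\sqrt w\,\Psi(w)\quad\text{uniformly for }w\in I. \tag{A.4}$$

**Step 3: the increase of $\Psi$ on a band.** Divide $I$ into bands $[w_1,w_2]$ with a common value $\ell=\ln(w_2/w_1)$. We choose it so that $\ell\to\infty$, $\ell/K\to0$ and $\ell K/H\to0$. For one band, write $p=p(w_1)$ and $\Psi_i=\Psi(w_i)$. We claim that, uniformly over the bands,

$$\ln(\Psi_2/\Psi_1)\ge(1-o(1))\,p\ell/2. \tag{A.5}$$

Since $p\ell\to0$, we may assume $\Psi_2\le2\Psi_1$. Fix $t>1$, and put

$$v_1=t^2w_1,\qquad v_2=w_2/t^2,\qquad J=\int_{[v_1,v_2]}l^{-1/2}\,d\phi(l).$$

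By (A.4),

$$\int_{v_1}^{v_2}G(w)\,w^{-3/2}\,dw\ge(1-o(1))\,\ell\,\Psi_1.$$

We split $G(w)$ according to the position of $L$. For $w\in[v_1,v_2]$,

$$\ln\Big(1+\frac wl\Big)\le\begin{cases}\big(1+\log_2(w/v_1)\big)\ln(1+v_1/l)&\text{if }l<v_1,\\[2pt] \dfrac{w}{v_2\ln2}\,\ln(1+v_2/l)&\text{if }l>v_2.\end{cases}$$

These two ranges contribute at most $CG(v_1)/\sqrt{v_1}+CG(v_2)/\sqrt{v_2}=O(\Psi_1)$ to the integral. By (A.2), the range $[v_1,v_2]$ contributes at most $2\pi J$. Hence

$$J\ge(1-o(1))\,\ell\,\Psi_1/(2\pi). \tag{A.6}$$

For $x\in[tw_1,w_2/t]$ we have

$$\frac1{x+w_1}-\frac1{x+w_2}\ge\frac{t-1}{(t+1)x},\qquad d\rho(x)\ge\frac{dx}{\pi\sqrt x}.$$

Since $U\ge\Theta_0$ everywhere, the definition of $\Psi$ yields

$$\Psi_2-\Psi_1\ge\frac{t-1}{\pi(t+1)}\int_{tw_1}^{w_2/t}\frac{U(x)-\Theta_0}{x^{3/2}}\,dx.$$

Insert (A.3) and interchange the integrations. Keep only $l\in[v_1,v_2]$ and $x=ul$ with $u\in[1/t,t]$. The last integral is then at least

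$$\frac{pJ}2\int_{1/t}^t\frac{\ln^2|1-u|}{u^{3/2}}\,\min\big(1,|1-u|^p\big)\,du-\ell\kappa^{-\delta/2}.$$

The subtracted term is $o(p\ell\Psi_1)$. We use (A.6), let $\kappa\to\infty$ so that $p\to0$, and then let $t\to\infty$. By (A.2), $\Psi_2-\Psi_1\ge(1-o(1))\Psi_1p\ell/2$. Since $p\ell\to0$, this proves (A.5).

**Step 4: summation.** Adding (A.5) over the bands gives a Riemann sum, and

$$\ln\frac\zeta{\Theta_0}\ge(1-o(1))\,\frac12\int_Ip(x)\,\frac{dx}x=(1-o(1))\big((1-3\delta)^2-\delta^2\big)\frac{K^2}{8H}.$$

As $\delta$ is arbitrary, statement 1 of Theorem 2 follows. □

## Appendix 3: Properties of the Constructed Distribution

Let $\phi=\phi_{H,\delta}$. Let $\phi_0$ be the distribution produced by step 2 of Algorithm 2, and let $E_0$ denote the mean under $\phi_0$. For large $\kappa$ we have $K^{-4}\le P\le K/H$ and $F\ge\kappa^{-o(1)}$.

Put $\eta=\kappa^{-\delta}$. For $x\in[\lambda,1]$, define

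$$p=(1-\delta)P(x),\qquad m_x(l)=\frac{|l-x|+\eta x}l,\qquad Z=\ln m_x(L).$$

The function $m_x$ bounds $|1-x'/l|$ for all $x'\in[x,(1+\eta)x]$. Our first aim is to prove that, for large $\kappa$,

$$E\,m_x(L)^p\le e^{-p\theta}\quad\text{for all }x\in[\lambda,1]. \tag{A.7}$$

We call $x$ *central* if $\lambda H/K\le x\le K/H$. For central $x$, both $x$ and $\lambda/x$ tend to zero uniformly.

**Step 1: the density.** The density of $\phi_0$ is

$$\frac1{\pi\sqrt{1-l}}\Big[\frac{F(\lambda)}{\sqrt{l-\lambda}}+\int_\lambda^l\frac{F'(c)\,dc}{\sqrt{l-c}}\Big].$$

For $c\le l$ we have $F'(c)\le F(l)K/(2Hc)$. Moreover,

$$\int_0^l\big((l-c)^{-1/2}-l^{-1/2}\big)\frac{dc}c=\frac{\ln4}{\sqrt l}.$$

Adding and subtracting $l^{-1/2}$ under the integral in the density, we obtain

$$d\phi_0(l)\le(1+K/H)\,F(l)\,d\rho(l),\qquad F(l)\le F(x)\max(1,l/x)^{K/H}. \tag{A.8}$$

The second inequality follows directly from (4.1). In particular, $\phi_0\le2\rho$.

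**Step 2: the first moment.** By (2.1), and by (2.2) applied to $[c,1]$,

$$U_c(x):=-\int\ln|1-x/l|\,d\rho_c(l)=\int_0^{\min(x,c)}\frac{dt}{\sqrt{(c-t)(1-t)}}\ge0.$$

Hence $-E_0\ln|1-x/L|=F(\lambda)\zeta+R(x)$, where

$$R(x)=\frac12\int_\lambda^1U_c(x)F(c)P(c)\,\frac{dc}c\ge0.$$

On any fixed range of $c/x$ we have $F(c)P(c)=(1+o(1))F(x)P(x)$. Also

$$\int_0^\infty\frac{dc}c\int_0^{\min(x,c)}\frac{dt}{\sqrt{c-t}}=\int_0^x\frac{\pi\,dt}{\sqrt t}=2\pi\sqrt x.$$

Restricting $c/x$ to a fixed range and then enlarging that range, we conclude that

$$R(x)\ge(\pi-o(1))\,F(x)P(x)\sqrt x\quad\text{for central }x. \tag{A.9}$$

The density of $\phi_0$ is at most $C(l-\lambda)^{-1/2}+C(1-l)^{-1/2}$. By the rearrangement inequality,

$$E_0\ln\Big(1+\frac{\eta x}{|L-x|}\Big)\le C\int_0^\infty\ln\Big(1+\frac{\eta x}u\Big)\frac{du}{\sqrt u}\le C\sqrt{\eta x}=o\big(pF(x)\sqrt x\big).$$

Thus, uniformly in $x\in[\lambda,1]$,

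$$E_0Z\le-F(\lambda)\zeta-R(x)+o\big(pF(x)\sqrt x\big). \tag{A.10}$$

**Step 3: the second moment.** Put $M(x)=E_0\big[Z^2\max(1,e^{pZ})\big]$. We show that

$$M(x)\le CF(x)\sqrt x\ \text{ for all }x,\qquad M(x)\le(2\pi+o(1))F(x)\sqrt x\ \text{ for central }x. \tag{A.11}$$

Use (A.8) and substitute $l=xu$, so that $Z=\ln\big((|u-1|+\eta)/u\big)$. Considering the cases $u\le1/2$, $1/2\le u\le2$ and $u\ge2$ separately, we find for large $\kappa$

$$Z^2\max(1,e^{pZ})\max(1,u)^{K/H}\le k(u):=C\,\frac{u^{-1/4}+|1-u|^{-1/4}}{(1+u)^{3/2}}.$$

The part $l>1/2$ of $\int k(l/x)\,d\rho(l)$ is $O(x^{7/4})$. On the part $l\le1/2$,

$$d\rho(l)=\frac{\sqrt x\,du}{\pi\sqrt{(u-\lambda/x)(1-xu)}},\qquad1-xu\ge\frac12.$$

The functions $k(u)|u-u_0|^{-1/2}$ with $u_0\in[0,1]$ are uniformly integrable on $(0,\infty)$. Indeed, their singularities have order at most $3/4$ and their tails are $O(u^{-9/4})$. This proves the first bound in (A.11).

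Uniform integrability also permits passage to the limit along any sequence of central values of $x$. By (A.2),

$$\limsup\frac{M(x)}{F(x)\sqrt x}\le\frac1\pi\int_0^\infty\ln^2|1-1/u|\,\frac{du}{\sqrt u}=2\pi,$$

which is the second bound.

**Step 4: proof of (A.7).** We use the inequality $(e^{pZ}-1)/p\le Z+\frac p2Z^2\max(1,e^{pZ})$. At the atom $l=1$ we have $m_x(1)\le e^{-x/2}$, and so $(m_x(1)^p-1)/p\le-x/4$. Since $\theta=(1-2\delta)F(\lambda)\zeta$, (A.10) gives

$$\frac{E\,m_x(L)^p-1}p+\theta\le(1-\delta)\Big[\frac p2M(x)+o\big(pF(x)\sqrt x\big)-R(x)\Big]-\frac{\delta x}4-\delta F(\lambda)\zeta.$$

The right-hand side is negative for large $\kappa$ in each of three cases.

1. If $x$ is central, the bracket is negative by (A.9), (A.11) and $p=(1-\delta)P(x)$.
2. If $x>K/H$, the bracket is at most $C(K/H)\sqrt x=o(x)$.
3. If $x<\lambda H/K$, then $F(x)\le2F(\lambda)$ by (A.8). The bracket is at most $C(K/H)F(\lambda)\sqrt x=o(F(\lambda)\zeta)$.

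Thus $E\,m_x(L)^p\le1-p\theta$, which proves (A.7). Jensen's inequality now gives $\Theta_0(\phi)\ge\theta$.

**Step 5: the amplification.** Fix $x$. Let $Z_j=\ln m_x(l_j)+\theta$, $W_0=0$ and $W_j=\max(0,W_{j-1}+Z_j)$. Then $W_j=\max_{i\le j}(Z_{i+1}+\dots+Z_j)$. Since $W_{j-1}\ge0$, $p\le1$ and $m_x(l)\ge1-x/l$,

$$e^{pW_j}\le e^{pW_{j-1}}e^{pZ_j}+\max(0,1-e^{pZ_j})\le e^{pW_{j-1}}e^{pZ_j}+\min(1,x/l_j).$$

By (A.7), $Ee^{pZ_j}\le1$. By (2.1) and $\phi_0\le2\rho$,

$$E\min(1,x/L)\le x+2\int\frac{2x}{x+l}\,d\rho(l)\le5\sqrt x.$$

So $e^{pW_j}-5j\sqrt x$ is a supermartingale. From (4.1) and $\delta\le1/8$ we get $pH\ge\frac12\ln(x/\lambda)+3\delta K$. Optional stopping yields

$$\Pr\Big(\max_{j\le T}W_j>H\Big)\le e^{-pH}\big(1+5T\sqrt x\big)\le11\kappa^{-2\delta}.$$

We apply this to the points $x=\lambda(1+\eta)^k\le1$, $k\ge0$. There are at most $3K\kappa^\delta$ of them, and the intervals $[x,(1+\eta)x]$ cover $[\lambda,1]$. Hence (4.2) fails with probability at most $33K\kappa^{-\delta}=o(1)$. Since $T\ge N$, the distribution is eventually $H$-stable. □

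## References

1. N. Agarwal, S. Goel and C. Zhang: Acceleration via fractal learning rate schedules. arXiv:2103.01338 (2021)
2. J. M. Altschuler and P. A. Parrilo: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790 (2024)
3. O. Collin, G. Giacomin, R. L. Greenblatt and Y. Hu: On the Lyapunov exponent for the random field Ising transfer matrix, in the critical case. arXiv:2501.08797 (2025)
4. J. De Moor, C. Sadel and H. Schulz-Baldes: Scaling of the Lyapunov exponent at a balanced hyperbolic critical point. arXiv:2411.11063 (2024)
5. B. Derrida and H. J. Hilhorst: Singular behaviour of certain infinite products of random 2×2 matrices. J. Phys. A 16 (1983), 2641–2654
6. H. Furstenberg and H. Kesten: Products of random matrices. Ann. Math. Statist. 31 (1960), 457–469
7. N. J. Higham: Accuracy and Stability of Numerical Algorithms, 2nd edition. SIAM, 2002
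8. Z. Kalousek: Steepest descent method with random step lengths. Found. Comput. Math. 17 (2017), 359–422
9. H. Kesten: Random difference equations and renewal theory for products of random matrices. Acta Math. 131 (1973), 207–248
10. V. I. Lebedev and S. A. Finogenov: Ordering of the iterative parameters in the cyclical Chebyshev iterative method. USSR Comput. Math. Math. Phys. 11 (1971), 155–170
11. L. Pronzato and A. A. Zhigljavsky: Gradient algorithms for quadratic optimization with fast convergence rates. Comput. Optim. Appl. 50 (2011), 597–617
12. G. H. Tucci and P. A. Whiting: Asymptotic results for random polynomials on the unit circle. arXiv:1211.3958 (2012)
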